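# Local Graph Clustering with Noisy Labels down to the Kesten–Stigum Threshold in Worst-Case Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy node labels are meant to help local clustering when the target has many external connections. Guarantees for weak labels in this regime have relied on a random graph. We show that randomness in the labels is enough. Say that a cluster $K$ has margin $m$ if each member has at least $m$ more neighbors in $K$ than any non-member. We give a local algorithm that recovers a connected cluster exactly, from any seed and in any graph, under one inequality between the margin and the number of closed walks at the cluster. In every locally tree-like graph of fixed maximum degree $d$, it succeeds whenever $m>2\sqrt{d-1}$, for arbitrarily weak labels, in time $|K|\,\mathrm{polylog}|K|$. The conductance of $K$ may be $1-O(1/\sqrt d)$. Below $2\sqrt{d-1}$, no algorithm making $o(\sqrt n)$ queries on $n$-node graphs can decide membership from weak labels noticeably better than guessing. For large $d$, recovery at margin $\sqrt d/10$ is impossible for every algorithm. Finally, if only the cluster itself is locally tree-like and the rest of the graph is arbitrary, margin $13d^{2/3}$ suffices for exact local recovery.

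## 1 Introduction

A local clustering algorithm receives a seed node and must find the cluster around it, in time that depends on the cluster and not on the whole graph. The classical guarantees require the cluster to have small conductance [1, 2, 3]. They say nothing when most edges at the cluster leave it.

Back de Luca, Fountoulakis and Yang [4] proposed to handle such clusters with noisy binary labels, which stand in for all other information about the nodes. They asked how and when these labels help. They analyzed a model in which every edge touching the target is random, and proved a constant lower bound on the F1 score when the target's internal and external degrees are comparable. The target must have $k$ nodes and internal degree $\omega(\sqrt{k\log k})$.

That model gives an algorithm two sources of randomness, and random edges are a strong resource by themselves. To isolate the contribution of the labels, we study the following question.

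***Worst-case local clustering with noisy labels:*** *An adversary chooses the graph, the target cluster and the seed. Each node then receives an independent label, only slightly better than a coin flip. How much must the cluster stand out for a local algorithm to recover it?*

We measure how much a cluster stands out by its margin. Let $\delta$ be the advantage of the labels. A vote among the labels of a node's neighbors needs margin of order $\delta^{-1}\sqrt{d\log k}$ for exact recovery. Since the margin is at most $d$, voting fails for weak labels or large clusters. We show that the required margin depends on neither $\delta$ nor $k$. Our contributions are:

1. We give a local algorithm for exact recovery in any graph, under a condition on closed walks (Theorem 3.1). In locally tree-like graphs the condition becomes $m>2\sqrt{d-1}$ (Corollary 3.2).
2. We remove all assumptions on the edges outside the target, at the price of margin $O(d^{2/3})$ (Theorem 3.3).
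3. We prove that $2\sqrt{d-1}$ is the exact threshold for deciding membership with few queries (Theorem 4.1), and that the order $\sqrt d$ is necessary for all algorithms (Theorem 4.2).

### 1.1 Related work

The value $2\sqrt{d-1}$ comes from random graphs. Brito, Dumitriu, Ganguly, Hoffman and Tran [5] recover the partition of a random regular block model above this margin, by a global spectral method followed by majority steps. Bandeira, Banks, Kunisky, Moore and Wein [6] identify it as the Kesten–Stigum threshold of that model. Side information in block models is studied in [7, 8, 9]. Our results show that, given weak labels, the threshold of the regular block model holds for every locally tree-like graph, including for clusters of vanishing relative size.

The closest worst-case result is by Fichtenberger et al. [10], who combine noisy labels with a partition of the graph into expanders of small outer conductance. A recent label-free algorithm [11] allows an arbitrary graph outside the clusters, again for small outer conductance. We assume neither small conductance nor a spectral gap. Our margin condition is a sparse analogue of the cluster definition of Mishra et al. [12].

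Several of our tools have precedents.

- Estimating neighbor counts from noisy predictions is used for Max-Cut in [13, 14]. It corresponds to the case $t=1$ of our algorithm.
- Arora, Barak and Steurer [15] enumerate the top eigenspace, bound its dimension by closed walks, and remove small non-expanding sets when that dimension is large. We estimate the top spectral component from the labels and obtain the rest as the fixed point of a contraction.
- Our query lower bound adapts the recursion of Janson and Mossel [16].
- Our information-theoretic bound uses a first-moment count of the kind found in [17, 18].

## 2 Notations and background

Let $G=(V,E)$ be a simple graph with $n$ nodes and adjacency matrix $A$. We write $A_U$ for the adjacency matrix of the induced subgraph $G[U]$, $\mathbf 1_U$ for the indicator vector of $U$, and $e_v$ for that of a node $v$. Norms without subscripts are Euclidean or operator norms. Logarithms are natural. The target is $K\subseteq V$, and $k=|K|$.

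**Definition 2.1.** Let $\alpha>\beta\ge0$ be integers. The set $K$ is *$(\alpha,\beta)$-separated* if every node in $K$ has at least $\alpha$ neighbors in $K$, and every other node has at most $\beta$ neighbors in $K$. Its *margin* is $m=\alpha-\beta$.

The labels $\tilde y_v\in\{0,1\}$ are independent. We have $\tilde y_v=1$ with probability $a_1$ for $v\in K$, and $\tilde y_v=0$ with probability $a_0$ for $v\notin K$. Their *advantage* is
$$\delta=a_0+a_1-1>0.$$

The algorithm may query degrees, neighbors and labels. It knows $\alpha,\beta,a_0,a_1$, the parameters $t,W,c$ introduced below, and a bound $d\ge2$ on the degrees of the nodes in $K$. It can discard nodes of larger degree on sight, so we assume that $G$ has maximum degree at most $d$.

Let $W_t(v)=\|A^te_v\|^2$. This is the number of closed walks of length $2t$ from $v$, and it depends only on the ball of radius $t$ around $v$. That ball has at most $2d^t$ nodes. We use two standard facts.

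**(F1)** If $d\ge3$ and the ball is a tree, then $W_t(v)\le C_d\,t^{-3/2}(2\sqrt{d-1})^{2t}$. The ball embeds in the $d$-regular tree, where the bound follows from Kesten's formula for the spectral measure [19].

**(F2)** If every nonempty subgraph of the ball has a node of degree at most $D$, then $W_t(v)\le(4Dd)^t$ (cf. [20]). Indeed, repeatedly removing such a node writes the adjacency matrix of the ball as $M+M^T$, where $M$ has row sums at most $D$ and column sums at most $d$. Hence $\|M\|\le\sqrt{Dd}$.

## 3 Weak labels suffice for exact local recovery

A large margin does not identify a cluster without labels. Through each node of the $d$-dimensional cube pass $d$ different $(d-1,1)$-separated sets, any two of which share half of their nodes. The same holds in covers of the cube, which can have arbitrarily large girth.

Labels do not always resolve such ambiguity. In a disjoint union of cliques of size $m+1$, every union of cliques has margin $m$, and weak labels cannot classify a single clique. Some hypothesis must therefore limit small dense subgraphs. Closed walks provide one.

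We first explain the idea. A separated set is a fixed point of the map that multiplies by $A$ and then thresholds. A margin $m$ lets us replace the threshold by a ramp of slope about $1/m$. If $\|A\|<m$, this map would be a contraction with a unique fixed point. That never happens, because $K$ itself forces $\|A\|\ge\alpha$.

We therefore write $A=(A-Q)+Q$, where $Q$ carries the excess of the large eigenvalues, and evaluate $Q$ on the labels instead of on the current iterate. The remaining map is a contraction. When there are few closed walks, every row of $Q$ has small Euclidean norm, so the label noise averages out at every node.

### 3.1 Guaranteed recovery in an arbitrary graph

Fix an integer $t\ge1$ and a bound $W\ge\max_{v\in K}W_t(v)$. Put $\sigma=\sqrt W/m^t$ and $h=m/t$, and define the ramp
$$f(u)=\min\Big\{1,\ \max\Big\{0,\ \frac{u-\beta-h/4}{m-h/2}\Big\}\Big\},$$
which acts on vectors entrywise. Let $q$ be the polynomial of Proposition A.2 with $\ell=m$. It approximates the soft threshold $\lambda\mapsto\operatorname{sign}(\lambda)(|\lambda|-m+h)_+$.

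**Input:** a seed $s\in K$.

1. Convert the labels into two independent unbiased estimates $y',y$ of $\mathbf 1_K$ (Lemma A.4).
2. Explore from $s$. For each node $v$ reached, compute $w_v=m^{-t}A^te_v$. Accept $v$ if $\|w_v\|\le\sigma$ and $\langle w_v,y'\rangle\ge1/2$, and in that case go on to its neighbors. Let $U$ be the set of accepted nodes.
3. Let $Q=q(A_U)$. Starting from $x=0$, repeat $\lceil4t\log(3|U|)\rceil$ times
$$x\leftarrow f\big((A_U-Q)x+Qy\big).$$
4. Return $\{v\in U:x_v>1/2\}$.

*Remark (Locality).* Step 1 is carried out separately at each node when its label is first read. No step uses $n$.

**Theorem 3.1.** *Let $K$ be $(\alpha,\beta)$-separated with $G[K]$ connected, and let $0<\eta<1$. Suppose that*
$$m^{2t}\ \ge\ \frac{512\,W}{\delta^2}\,\log\frac{8kd^{t+1}}{\eta}.\tag{1}$$
*Then, for every seed $s\in K$, with probability at least $1-\eta$ the algorithm returns exactly $K$ after $d^{O(t)}k\log k$ queries and arithmetic operations.*

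For $t=1$ we can take $W=d$ in every graph, and (1) is the condition for a neighborhood vote. Larger $t$ takes a $2t$-th root of the label noise: the margin must exceed $W^{1/(2t)}$ only by a factor that tends to one as $t$ grows.

**Corollary 3.2.** *Fix $d\ge3$. There is a constant $C$ with the following property. Let $K$ be connected with margin $m>2\sqrt{d-1}$, and suppose that the ball of radius $C\log(\delta^{-1}\log k)$ around each node of $K$ is a tree. Then $K$ is recovered exactly from any seed, with probability at least $1-1/k$, in time $k(\delta^{-1}\log k)^C$.*

Thus any fixed accuracy above $1/2$ gives F1 score $1$. This holds at constant degree, and even when only an $O(1/\sqrt d)$ fraction of the edges at $K$ stay inside it.

### 3.2 Removing all assumptions on the edges outside the target

Closed walks from $K$ may leave $K$, so (1) restricts the surroundings of the target. In the model of [4], the graph on $V\setminus K$ is unrestricted. The next theorem allows the same freedom.

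**Theorem 3.3.** *Let $K$ be $(\alpha,\beta)$-separated with $G[K]$ connected, and let $t$ satisfy $4^t\ge512\,\delta^{-2}\log(8kd^{t+1}/\eta)$. Let $c$ be a positive integer such that every $S\subseteq K$ with $|S|\le2d^t$ spans at most $c|S|$ edges. If*
$$m\ge10\,(cd^2)^{1/3},$$
*then a local algorithm recovers $K$ exactly from any seed, with probability at least $1-\eta$, in time polynomial in $kd^t$.*

Here $a_0,a_1$ are taken to be rational, and the time is also polynomial in their bit length.

For fixed $d,\delta$ and $\eta=1/k$, the hypothesis concerns only subsets of size $\mathrm{polylog}\,k$. A set $S$ spanning more than $2|S|$ edges contains a subgraph of minimum degree at least $3$, and hence a cycle of length $O(\log|S|)$. So if $G[K]$ has girth at least $C\log\log k$ for a suitable $C=C(d,\delta)$, we may take $c=2$. Margin $13d^{2/3}$ then suffices, whatever the graph on $V\setminus K$ is.

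## 4 The threshold is sharp

A *membership algorithm* receives a seed in $K$ and a node $v$, queries the graph and the labels, and decides whether $v\in K$. Its *error* is the expected number of nodes $v$ on which it is wrong. In this section $G[K]$ is not required to be connected.

**Theorem 4.1.** *Fix integers $1\le\beta<\alpha\le d-1$, and let $m=\alpha-\beta$.*

*(a) Suppose $m\ge2\sqrt{d-1}$. For all $\delta,\varepsilon>0$ there are $g$ and a membership algorithm making $O(1)$ queries whose error is at most $\varepsilon n$, for every $(\alpha,\beta)$-separated set in every graph of maximum degree at most $d$ and girth greater than $g$.*

*(b) Suppose $m<2\sqrt{d-1}$ and $a_0=a_1=(1+\delta)/2$. There is $C=C(d)$ such that, for every fixed $g$, every membership algorithm making $o(\sqrt n)$ queries has error at least*
$$(1-C\delta-o(1))\min\{k,n-k\}$$
*on some sequence of $(\alpha,\beta)$-separated sets in $d$-regular graphs of girth greater than $g$, with $n\to\infty$ and $\min\{k,n-k\}=\Omega(n)$.*

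A constant answer has error $\min\{k,n-k\}$. So below the threshold, weak labels give almost no advantage to an algorithm with few queries. At a constant factor below the threshold, even reading the entire input does not permit recovery.

**Theorem 4.2.** *For every sufficiently large $d$ there are $\alpha,\beta$ with $\alpha-\beta\ge\sqrt d/10$ such that the following holds for $a_0=a_1=0.55$. For every $g$ there are arbitrarily large graphs of maximum degree at most $d$ and girth greater than $g$ on which every estimator misclassifies at least $n/200$ nodes in expectation, for some $(\alpha,\beta)$-separated target. The estimator may use the whole graph, all labels and a uniformly random seed.*

## 5 Conclusion

Independent labels of any positive advantage can replace the randomness of the graph in local clustering, down to the Kesten–Stigum threshold of the regular block model. Two gaps remain. For algorithms with unlimited queries, we locate the threshold only between $\sqrt d/10$ and $2\sqrt{d-1}$. When the graph outside the target is arbitrary, we do not know whether $d^{2/3}$ can be lowered to order $\sqrt d$.

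## References

1. D. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM J. Comput.*, 2013.
2. R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.
3. Z. Allen-Zhu, S. Lattanzi and V. Mirrokni. A local algorithm for finding well-connected clusters. *ICML*, 2013.
4. A. Back de Luca, K. Fountoulakis and S. Yang. Local graph clustering with noisy labels. arXiv:2310.08031.
5. G. Brito, I. Dumitriu, S. Ganguly, C. Hoffman and L. Tran. Recovery and rigidity in a regular stochastic block model. arXiv:1507.00930.
6. A. Bandeira, J. Banks, D. Kunisky, C. Moore and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. arXiv:2008.12237.
7. V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325.
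8. E. Mossel and J. Xu. Local algorithms for block models with side information. *ITCS*, 2016.
9. H. Saad and A. Nosratinia. Recovering a single community with side information. arXiv:1809.01738.
10. H. Fichtenberger, M. Kapralov, E. Kochetkova, S. Lattanzi, D. Mazzali and W. Wrzos-Kaminska. Spectral clustering with side information. arXiv:2511.17326.
11. Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239.
12. N. Mishra, R. Schreiber, I. Stanton and R. Tarjan. Clustering social networks. *WAW*, 2007.
13. V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee and D. Panigrahi. Max-Cut with ε-accurate predictions. arXiv:2402.18263.
14. S. Ghoshal, K. Makarychev and Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.
15. S. Arora, B. Barak and D. Steurer. Subexponential algorithms for Unique Games and related problems. *FOCS*, 2010.
16. S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 2004.
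17. F. Behrens, G. Arpino, Y. Kivva and L. Zdeborová. (Dis)assortative partitions on random regular graphs. *J. Phys. A*, 2022.
18. Y. Dandi, D. Gamarnik and L. Zdeborová. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. Preprint, 2023.
19. H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.*, 1959.
20. T. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. *FOCS*, 2006.
21. M. Brennan, G. Bresler and W. Huleihel. Universality of computational lower bounds for submatrix detection. *COLT*, 2019.
22. M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.

## A Proof of Theorem 3.1

Condition (1) says that
$$\frac{\delta^2}{512\sigma^2}\ge\log\frac{8kd^{t+1}}\eta.\tag{2}$$
In particular $\sigma\le1/4$.

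**Outline:** We show that exploration finds a small superset of $K$ (Proposition A.1), that the labels determine $Q\mathbf 1_K$ accurately at every node (Proposition A.2), and that the iteration then converges to $\mathbf 1_K$ (Proposition A.3). The concentration bound we use is proved at the end of the section.

**Proposition A.1.** *Assume (2) and that $G[K]$ is connected. For each node $v$, let $w_v$ be a fixed vector supported on the ball of radius $t$ around $v$. Suppose that $\|w_v\|\le\sigma$ and $\langle w_v,\mathbf 1_K\rangle\ge3/4$ for all $v\in K$. With probability at least $1-\eta/2$, Step 2 run with these vectors tests at most $2kd^{t+1}$ nodes and returns $U\supseteq K$.*

*Proof.* At most $2kd^{t+1}$ nodes lie within distance $t+1$ of $K$. For each of them with $\|w_v\|\le\sigma$, Lemma A.4 gives
$$\mathbb P\big(|\langle w_v,y'-\mathbf 1_K\rangle|\ge1/4\big)\le2e^{-\delta^2/(128\sigma^2)}.$$
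By (2), with probability at least $1-\eta/2$ none of these events occurs. Every node of $K$ then passes the test, so $K\subseteq U$ by connectivity. A node at distance exactly $t+1$ from $K$ has $\langle w_v,\mathbf 1_K\rangle=0$ and is rejected. The exploration cannot pass these nodes. ∎

**Proposition A.2.** *Let $0<\ell\le d$, $0<\sigma\le1/4$ and $h=\ell/t$. There is an explicit polynomial $q$ of degree at most $N=\lceil(d/(h\sigma))^2\rceil$ with the following property. Let $M$ be the adjacency matrix of a fixed subgraph of $G$ such that $\|M^te_v\|\le\sigma\ell^t$ for all of its nodes. Then $Q=q(M)$ satisfies*
$$\|M-Q\|\le\ell-\tfrac34h$$
*and, for every node $v$ of the subgraph,*
$$\mathbb P\big(|(Q(y-\mathbf 1_K))_v|>h/4\big)\le2e^{-\delta^2/(512\sigma^2)}.\tag{3}$$

*Proof.* Let $\psi(\lambda)=\operatorname{sign}(\lambda)(|\lambda|-\ell+h)_+$. Then $|\lambda-\psi(\lambda)|\le\ell-h$. Bernoulli's inequality $u^t\ge1+t(u-1)$, applied at $u=|\lambda|/\ell$, gives
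$$|\psi(\lambda)|\le h\,(|\lambda|/\ell)^t.$$
Expanding $e_v$ in an eigenbasis of $M$, we obtain
$$\|\psi(M)e_v\|\le h\ell^{-t}\|M^te_v\|\le h\sigma.$$

Let $q$ be the Bernstein polynomial of $\psi$ on $[-d,d]$. That is, $q(\lambda)=\mathbb E\,\psi(\bar X)$, where $\bar X$ is the average of $N$ independent $\pm d$ variables with mean $\lambda$. Since $\psi$ is 1-Lipschitz, $|q-\psi|\le d/\sqrt N\le h\sigma$ on $[-d,d]$, which contains the spectrum of $M$. Hence
$$\|M-Q\|\le\ell-h+h\sigma\le\ell-\tfrac34h,\qquad\|Qe_v\|\le2h\sigma.$$
Lemma A.4 with $w=Qe_v$ gives (3). ∎

Call $v$ *bad* if the event in (3) occurs.

**Proposition A.3.** *Let $U\supseteq K$, and suppose that Proposition A.2 applies to $M=A_U$ with $\ell=m$. If there are $b$ bad nodes, the $L$-th iterate of Step 3 satisfies*
$$\|x^{(L)}-\mathbf 1_K\|\le e^{-L/(4t)}\sqrt k+4t\sqrt b.$$

*Proof.* The map $T(x)=f((A_U-Q)x+Qy)$ is Lipschitz with constant
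$$\frac{m-3h/4}{m-h/2}\le1-\frac1{4t}.$$
At $x=\mathbf 1_K$, the argument of $f$ is $A_U\mathbf 1_K+Q(y-\mathbf 1_K)$. At a node $v$ that is not bad, this is at least $\alpha-h/4$ if $v\in K$, and at most $\beta+h/4$ otherwise. So $T(\mathbf 1_K)$ agrees with $\mathbf 1_K$ except at bad nodes, where they differ by at most $1$. Therefore
$$\|T(x)-\mathbf 1_K\|\le\Big(1-\frac1{4t}\Big)\|x-\mathbf 1_K\|+\sqrt b.$$
Iterating from $x=0$ proves the claim. ∎

*Proof of Theorem 3.1.* From each $v\in K$ there are at least $\alpha^t\ge m^t$ walks of length $t$ inside $K$. Hence $\langle w_v,\mathbf 1_K\rangle\ge1$. Also $\|w_v\|\le\sigma$ by the choice of $W$. So Proposition A.1 applies.

Condition on a value of $y'$ for which its conclusion holds. This fixes $U$ and does not change the law of $y$. Every accepted node satisfies $\|A_U^te_v\|\le\|A^te_v\|\le\sigma m^t$. By (2), (3) and $|U|\le2kd^{t+1}$, with probability at least $1-\eta/2$ no node is bad. Proposition A.3 then gives $\|x-\mathbf 1_K\|\le1/3$, so the output is $K$.

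Each test in Step 2 costs $d^{O(t)}$ operations. Since $\sigma\ge d^{-t}$, the degree of $q$ is $d^{O(t)}$. Each of the $O(t\log|U|)$ iterations therefore costs $d^{O(t)}k$ operations. ∎

*Proof of Corollary 3.2.* Since $m$ is an integer, $m^2\ge4(d-1)+1$. With $W$ given by (F1), we have $m^{2t}/W\ge C_d^{-1}(1+\frac1{4d})^t$. So (1) holds with $\eta=1/k$ for some $t=O(\log(\delta^{-1}\log k))$. ∎

### A.1 Concentration results

Splitting one noisy bit into independent weaker copies is a standard device; see [21].

**Lemma A.4.** *Using independent randomness at each node, one can turn the labels into vectors $y',y$ whose $2n$ entries are independent and which both have mean $\mathbf 1_K$. For every fixed $w$ and $u>0$,*
$$\mathbb P\big(|\langle w,y-\mathbf 1_K\rangle|\ge u\big)\le2\exp\Big(-\frac{\delta^2u^2}{8\|w\|^2}\Big),$$
*and the same holds for $y'$.*

*Proof.* Fix $v$, and let $\chi=1$ if $v\in K$ and $\chi=-1$ otherwise. The variable $z=\tilde y_v-(1+a_1-a_0)/2$ lies in $[-1,1]$ and has mean $\delta\chi/2$. Given $z$, draw $(\xi',\xi)\in\{\pm1\}^2$ with probabilities
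$$\tfrac14\Big(1+\tfrac z2(\xi'+\xi)+\tfrac{\delta^2}{16}\xi'\xi\Big).$$
These are nonnegative and sum to one. Averaging over $z$ gives $\frac14(1+\delta\chi\xi'/4)(1+\delta\chi\xi/4)$. So $\xi'$ and $\xi$ are independent with mean $\delta\chi/4$.

Set $y'_v=\frac12+2\xi'/\delta$ and $y_v=\frac12+2\xi/\delta$. Each has mean $\mathbf 1_K(v)$ and ranges over an interval of length $4/\delta$. The bound is Hoeffding's inequality. ∎

## B Proof of Theorem 3.3

Put $\sigma=2^{-t}$, so that (2) holds.

**Outline:** Dense parts of the graph outside $K$ can make both the exploration and the filter noisy. For the exploration, we truncate the walk counts. For the filter, we set small dense subgraphs aside and account for their edges by a concave function that is exact at $\mathbf 1_K$. The target is then the unique maximizer of a concave program.

**Exploration.** Let $\theta=(8cd/m)^t$ and $w_v=m^{-t}\min\{A^te_v,\theta\}$, with the minimum taken entrywise. Since $\|A^te_v\|_1\le d^t$,
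$$\|w_v\|^2\le m^{-2t}\theta d^t=(8cd^2/m^3)^t\le\sigma^2.$$

For $v\in K$, let $x=A_K^te_v$. Then $x\le A^te_v$ entrywise on $K$, and $\|x\|_1\ge m^t$. Every nonempty subgraph of the ball of radius $t$ around $v$ in $G[K]$ has a node of degree at most $2c$. So (F2) gives $\|x\|^2\le(8cd)^t$. Using $\min\{u,\theta\}\ge u-u^2/(4\theta)$, we get
$$\langle w_v,\mathbf 1_K\rangle\ge m^{-t}\Big(m^t-\frac{(8cd)^t}{4\theta}\Big)=\frac34.$$
By Proposition A.1, with probability at least $1-\eta/2$ we find $U\supseteq K$ with $|U|\le2kd^{t+1}$. Condition on such a value of $y'$.

**Setting dense pieces aside.** Let $D=m^2/(64d)$. Start with $H=G[U]$ and an empty edge set $F$. While some ball of radius $t$ in $H$ contains a nonempty subgraph of minimum degree greater than $D$, move the edges of that subgraph from $H$ to $F$. Such a subgraph, if one exists, is found by repeatedly deleting nodes of degree at most $D$ from the ball.

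Each removed piece has at most $2d^t$ nodes, and each node lies in at most $d/D$ pieces. Let $F(Z)$ be the set of edges of $F$ inside $Z$. Applying the sparsity hypothesis to the intersection of $Z$ with each piece gives
$$|F(Z)|\le\tau|Z|\quad\text{for all }Z\subseteq K,\qquad\text{where }\tau:=\frac{cd}D=\frac{64cd^2}{m^2}\le0.064\,m.\tag{4}$$

Let $A_H$ and $A_F$ be the final adjacency matrices, so that $A_U=A_H+A_F$. By (F2),
$$\|A_H^te_v\|\le(m/4)^t=\sigma(m/2)^t.$$
Apply Proposition A.2 to $A_H$ with $\ell=m/2$, and put $B=A_H-Q$. With probability at least $1-\eta/2$,
$$\|B\|\le m/2,\qquad\|Q(y-\mathbf 1_K)\|_\infty\le m/8.\tag{5}$$

**A concave substitute for the removed edges.** For $x\in[0,1]^U$, let $\Phi(x)$ be the maximum of $\sum_{\{u,v\}\in F}(\mu_{uv}+\mu_{vu})$ over $\mu\ge0$ subject to
$$\mu_{uv}+\mu_{vu}\le\min\{x_u,x_v\}\quad(\{u,v\}\in F),\qquad\sum_{v:\{u,v\}\in F}\mu_{uv}\le\tau x_u\quad(u\in U).$$

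**Lemma B.1.** *For $x\in[0,1]^U$ and $z=x-\mathbf 1_K$,*
$$\Phi(x)-\Phi(\mathbf 1_K)\le\langle A_F\mathbf 1_K,z\rangle+\tau\|z\|_1.$$

*Proof.* By (4) and the fractional form of Hall's theorem, the edges of $F(K)$ can be split between their endpoints with load at most $\tau$ at each node. Hence $\Phi(\mathbf 1_K)=|F(K)|$.

Now take any $\mu$ feasible for $x$. An edge inside $K$ contributes at most
$$\min\{x_u,x_v\}=1+z_u+z_v+\min\{|z_u|,|z_v|\}.$$
By (4), the last terms sum to
$$\int_0^1\big|F(\{u\in K:|z_u|>r\})\big|\,dr\le\tau\sum_{u\in K}|z_u|.$$
An edge from $K$ to a node $v\notin K$ contributes at most $x_v=z_v$. The edges with both endpoints outside $K$ contribute at most $\tau\sum_{v\notin K}z_v$ in total. The linear terms from the first two kinds of edges sum to $\langle A_F\mathbf 1_K,z\rangle$, so adding the three bounds proves the lemma. ∎

**The program.** The algorithm maximizes
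$$J(x)=\Phi(x)+\tfrac12x^TBx+\tfrac m4\sum_vx_v(1-x_v)+\big\langle Qy-\tfrac{\alpha+\beta}2\mathbf 1_U,\,x\big\rangle$$
over $[0,1]^U$. The quadratic $J-\Phi$ has Hessian $B-\frac m2I\preceq0$, so it lies below its tangent plane at $\mathbf 1_K$. By (5), its gradient there differs from $A_H\mathbf 1_K-\frac{\alpha+\beta}2\mathbf 1_U$ by at most $m/4+m/8$ in each entry. With Lemma B.1, this gives
$$J(x)-J(\mathbf 1_K)\le\big\langle A_U\mathbf 1_K-\tfrac{\alpha+\beta}2\mathbf 1_U,\,z\big\rangle+\big(\tfrac{3m}8+\tau\big)\|z\|_1.$$
Since $z\le0$ on $K$ and $z\ge0$ elsewhere, separation bounds the inner product by $-\frac m2\|z\|_1$. Thus
$$J(x)-J(\mathbf 1_K)\le-\tfrac m{20}\|z\|_1,$$
and $\mathbf 1_K$ is the unique maximizer.

In the variables $(x,\mu)$, we are maximizing a concave quadratic over a polytope, with rational data of polynomial size. Such programs can be solved exactly in polynomial time [22]. ∎

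## C Proof of Theorem 4.1

### C.1 At or above the threshold

Let $g=2t+1$, so that every ball of radius $t$ is a tree. By (F1), Proposition A.2 applies to $A$ with $\ell=m$ and $\sigma^2=C_dt^{-3/2}$ once $t$ is large. Run $L$ iterations of Step 3 with $U=V$, and round at $1/2$. The number of misclassified nodes is at most $4\|x^{(L)}-\mathbf 1_K\|^2$. By Proposition A.3 and (3), its expectation is at most
$$8e^{-L/(2t)}n+256\,t^2\exp\Big(-\frac{\delta^2t^{3/2}}{512C_d}\Big)n.$$
Choose $t$ and then $L$ so that this is at most $\varepsilon n$. The entry $x^{(L)}_v$ depends only on the ball of radius $L\max\{1,\deg q\}$ around $v$, which has bounded size. This proves (a).

### C.2 Below the threshold

**Outline:** We build a random separated set on the $d$-regular tree, show that weak labels reveal almost nothing about the root, and transfer the construction to finite graphs. If neighbor counts were exactly $\alpha$ and $\beta$, the centered indicator of $K$ would be an exact eigenvector, which algorithms can exploit [6]. We therefore perturb the counts while preserving separation.

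**The tree process.** A node has type $1$ if it is in $K$, and type $0$ otherwise. Each of its $d$ ports is marked with the type of the neighbor behind it. A node of type $j$ has $Z_j$ ports marked $1$, in uniformly random positions, where
$$Z_1=\alpha+\mathrm{Bernoulli}(s_1),\qquad Z_0=\beta-\mathrm{Bernoulli}(s_0).$$
Put $p_{j1}=\mathbb EZ_j/d$ and $p_{j0}=1-p_{j1}$. The ratio $\operatorname{Var}(Z_j)/(dp_{j0}p_{j1})$ is continuous in $s_j\in[0,1)$ and vanishes only at $0$. For every small $\omega>0$ we can therefore choose $s_0,s_1$, tending to $0$ with $\omega$, so that
$$\operatorname{Var}(Z_j)=\omega\,d\,p_{j0}p_{j1}\qquad(j=0,1).\tag{6}$$
The stochastic matrix $p=(p_{jl})$ has eigenvalues $1$ and $\lambda_2=(m+s_0+s_1)/d$. Since $m<2\sqrt{d-1}$, we can fix $\omega\in(0,1)$ with $(d-\omega)^2\lambda_2^2<4(1-\omega)(d-1)$.

The root has its type drawn from the stationary distribution $\pi$ of $p$. Behind a port marked $j$ at a node of type $i$, place a node of type $j$. Draw its marks and a uniform entry port, conditioned on the entry port being marked $i$. By symmetry, entry ports carry no information about types. The nodes of type $1$ form an $(\alpha,\beta)$-separated set.

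The *state* of an edge directed away from the root is the pair $(i,j)$ of types of its endpoints. Let $N_l$ count the ports marked $l$ at a node of type $j$. Given that the edge entering such a node has state $(i,j)$, a specified outgoing edge has state $(j,l)$ with probability
$$P\big((i,j),(j,l)\big)=\frac{\mathbb E[N_i(N_l-1_{i=l})]}{(d-1)\,\mathbb EN_i}=\frac{(d-\omega)p_{jl}-(1-\omega)1_{i=l}}{d-1},$$
where the second equality uses (6). The distribution $\hat\pi(i,j)=\pi_ip_{ij}=\pi_jp_{ji}$ is positive and stationary for $P$. So $P$ preserves the space $\mathcal H$ of functions on states with $\hat\pi$-mean zero.

**Lemma C.1.** *There are $\kappa<1$ and an inner-product norm $|\cdot|$ on $\mathcal H$ such that $(d-1)|P\varphi|^2\le\kappa|\varphi|^2$ for all $\varphi\in\mathcal H$.*

*Proof.* It suffices to show that every eigenvalue $\theta$ of $(d-1)P$ on $\mathcal H$ has $|\theta|^2<d-1$. Write $u=1-\omega$. We may assume $\theta^2\ne u^2$, since $u^2<d-1$.

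Let $\varphi$ be an eigenfunction, possibly complex, and put $\bar\varphi(j)=\sum_lp_{jl}\varphi(j,l)$. The eigenvalue equation is
$$\theta\varphi(i,j)=(d-\omega)\bar\varphi(j)-u\varphi(j,i).$$
Combining it with the equation for $(j,i)$ gives
$$(\theta^2-u^2)\varphi(i,j)=(d-\omega)\big(\theta\bar\varphi(j)-u\bar\varphi(i)\big).$$
If $\bar\varphi$ were constant, then $\varphi$ would be constant, which is impossible for a nonzero function of mean zero. Averaging over $j$ with weights $p_{ij}$ gives
$$\big(\theta^2+u(d-1)\big)\bar\varphi=(d-\omega)\,\theta\,p\bar\varphi.$$
Hence $\theta\ne0$, and $\bar\varphi$ is a nonconstant eigenvector of $p$. So
$$\theta^2-(d-\omega)\lambda_2\theta+u(d-1)=0.$$
The discriminant is negative by the choice of $\omega$. Therefore $|\theta|^2=u(d-1)<d-1$. ∎

**Lemma C.2.** *For every depth, the two laws of the labels up to that depth, given root type $0$ and given root type $1$, have total variation distance at most $C\delta$. The constant does not depend on the depth.*

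*Proof.* All constants depend only on the tree process. We may assume that $\delta$ is small.

Consider the labels on the first $r$ levels below an edge, starting with its head. Let $\nu_r^x$ be their law given that the edge has state $x$. Define
$$\nu_r=\sum_x\hat\pi(x)\nu_r^x,\qquad\varphi_r(x)=\frac{d\nu_r^x}{d\nu_r}-1.$$
Under $\nu_r$, the function $\varphi_r$ is a random element of $\mathcal H$ with expectation zero. It is uniformly bounded, because $\hat\pi(x)(1+\varphi_r(x))\le1$. Let $\Delta_r=\mathbb E_{\nu_r}|\varphi_r|^2$, so that $\Delta_0=0$.

For $r+1$ levels, use the reference measure under which the head's label is a uniform sign $\xi$ and the $d-1$ subtrees are independent with law $\nu_r$. The subtrees give independent copies $\varphi^1,\dots,\varphi^{d-1}$ of $\varphi_r$. The density of $\nu_{r+1}^x$ is
$$\rho(x)=(1\pm\delta\xi)\;\mathbb E\Big[\prod_{i}\big(1+\varphi^i(x_i)\big)\,\Big|\,x\Big].$$
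Here the sign is given by the type of the head, and the expectation is over the outgoing states $x_1,\dots,x_{d-1}$. Expanding the product,
$$\rho=1+\sum_iP\varphi^i+R,\qquad\|R\|_\infty\le C\Big(\delta+\sum_{i<j}|\varphi^i||\varphi^j|\Big).\tag{7}$$
From now on expectations are under the reference measure. By independence, $\mathbb E\|R\|_\infty^2\le C(\delta^2+\Delta_r^2)$.

Let $\bar\rho$ and $\bar R$ be the $\hat\pi$-averages of $\rho$ and $R$. The linear terms lie in $\mathcal H$, so $\bar\rho=1+\bar R$. Since $\bar\rho$ is the density of $\nu_{r+1}$,
$$\Delta_{r+1}=\mathbb E\big[\,|\rho-\bar\rho|^2/\bar\rho\ ;\ \bar\rho>0\,\big].$$
Choose $\zeta>0$ with $\kappa':=\kappa(1+\zeta)/(1-\zeta)<1$.

The event $\bar\rho<1-\zeta$ has probability at most $\mathbb E\bar R^2/\zeta^2$. On this event the integrand equals $\bar\rho|\varphi_{r+1}|^2$, which is bounded. On the complement we use
$$\frac{|\rho-\bar\rho|^2}{\bar\rho}\le\frac{1+\zeta}{1-\zeta}\Big|\sum_iP\varphi^i\Big|^2+C\|R\|_\infty^2.$$
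The $\varphi^i$ are independent and centered, so Lemma C.1 gives $\mathbb E|\sum_iP\varphi^i|^2\le\kappa\Delta_r$. Altogether,
$$\Delta_{r+1}\le\kappa'\Delta_r+C_1(\delta^2+\Delta_r^2).$$
Let $C_2=2C_1/(1-\kappa')$. For $\delta\le1/C_2$, induction gives $\Delta_r\le C_2\delta^2$ for all $r$.

At the root, use the analogous reference measure with $d$ subtrees. For either root type, the density is $1+O(\delta+\sum_i|\varphi^i|)$. Both laws are therefore within total variation distance $O(\delta)$ of the reference measure. ∎

**Finite graphs.** For large $n_0$, take $n_0\pi_j\mathbb P(Z_j=z)+O(1)$ nodes of type $j$ with $z$ ports marked $1$, for each of the four pairs $(j,z)$. A port has *kind* $(j,l)$ if it belongs to a node of type $j$ and is marked $l$.

Round the four counts to even numbers. Every kind then has an even number of ports, and the numbers for $(0,1)$ and $(1,0)$ differ by $O(1)$. Equalize them by moving an even number of nodes between $z=\alpha$ and $z=\alpha+1$. Order the marks at each node at random, and match ports of kind $(j,l)$ uniformly to ports of kind $(l,j)$. This gives a $d$-regular multigraph $G_0$.

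To remove short cycles, orient the edges of $G_0$ and color them with $2d$ colors so that distinct edges sharing a node have different colors. Free groups are residually finite, so there is a finite group $\Gamma$, depending only on $d$ and $g$, with elements $\gamma_1,\dots,\gamma_{2d}$ that satisfy no nonempty reduced relation of length at most $g$. Let $G$ have node set $V(G_0)\times\Gamma$. For each edge $u\to v$ of color $i$ and each $\gamma\in\Gamma$, join $(u,\gamma)$ to $(v,\gamma\gamma_i)$.

A cycle in $G$ spells a reduced relation, so $G$ has girth greater than $g$. We may assume $g\ge2$, so $G$ is simple. The preimage $K$ of the nodes of type $1$ is $(\alpha,\beta)$-separated. Moreover $n=\Theta(n_0)$ and $k/n\to\pi_1\in(0,1)$. Name the nodes of $G$ by a uniformly random permutation, and choose $s\in K$ and $v\in V$ uniformly.

**The view of an algorithm.** Consider an algorithm making at most $T=o(\sqrt n)$ queries, with $T\ge1$. Reveal $G_0$ only as it is explored, and show the algorithm the label of every node it reaches. A query either names an unseen node or follows an unexplored port. Say that it *collides* if the node reached has the same projection to $G_0$ as a node seen before.

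Until the first collision, the algorithm's view is a forest determined by the revealed part of $G_0$, the labels and the random names. The rest of the matching is therefore still uniform. A new name gives a uniformly random unseen node. An unexplored port leads to a uniformly random unmatched port of the appropriate kind, and there are $\Theta(n)$ of these. So each step collides with probability $O(T/n)$. Otherwise the type, marks and entry port of the new node are within total variation distance $O(T/n)$ of their law in the tree process.

Except with probability $O(T^2/n)=o(1)$, we can thus couple the run to a run on independent copies of the tree process. There is one copy rooted at $v$, one at each newly named node, and one at $s$ conditioned on root type $1$. Only the first depends on the type of $v$. By Lemma C.2, the algorithm errs with probability at least
$$(1-C\delta)\min\{\pi_0,\pi_1\}-o(1).$$
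By averaging, some fixed $G$, $K$ and $s$ attain this bound. This proves (b). ∎

## D Proof of Theorem 4.2

**Outline:** We find one graph with exponentially many separated sets. The labels carry too little information to choose among them.

Let $\mathcal P$ be the set of patterns in $\{\pm1\}^d$ with sum at least $\sqrt d/9$. Let $\vartheta=|\mathcal P|/2^d$, and let $p<1$ be the average fraction of plus signs in these patterns. For a standard normal $X$, we have $\mathbb P(X\ge1/9)>0.455$ and $\mathbb E[X\mid X\ge1/9]>0.8$. By the central limit theorem, for large $d$,
$$\vartheta\ge0.455,\qquad p-\tfrac12\ge0.4/\sqrt d.$$

Fix such a $d$, and let $n\to\infty$ along multiples of $4|\mathcal P|$. Give each of $n$ nodes $d$ ports. Given a perfect matching of the ports and a set $K$ of size $n/2$, mark a port plus if it is matched within its own side, and minus otherwise. Call $K$ *stable* if the pattern at every node lies in $\mathcal P$.

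**Counting stable sets.** Fix $K$, and let $H$ denote entropy. There are $|\mathcal P|^ne^{-o(n)}$ ways to assign patterns so that each pattern is used equally often on each side. Put $r=nd/2$. Each assignment is produced by a fraction
$$\frac{((pr-1)!!)^2\,((1-p)r)!}{(2r-1)!!}=\exp\big(-r(\log2+H(p))+o(n)\big)$$
of all matchings.

Call a matching *good* if its cycles of length at most $g$, including loops and double edges, are node-disjoint. We may assume $g\ge2$. In a uniform matching that produces a given assignment, any fixed number $j$ of specified pairs appear with probability $O(n^{-j})$. Two intersecting short cycles form a subgraph of bounded size with more edges than nodes. So a $1-O(1/n)$ fraction of these matchings are good.

Sum over the $2^{n-o(n)}$ choices of $K$, and use $|\mathcal P|^n=\vartheta^n2^{2r}$ and $\log2-H(p)\ge2(p-\frac12)^2$. The number of pairs of a good matching and a stable set, divided by the number of all matchings, is at least
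$$\exp\big(n\log(2\vartheta)+r(\log2-H(p))-o(n)\big)\ge\exp\big(n(\log0.91+0.16)-o(n)\big)\ge e^{n/20}.$$
Hence some good matching has at least $e^{n/20}$ stable sets.

Delete one edge from each of its short cycles. The resulting graph is simple and has girth greater than $g$, and each node has lost at most two ports. Let $\alpha_0$ be the least number of plus signs in a pattern of $\mathcal P$. Every stable set is $(\alpha_0-2,\,d-\alpha_0)$-separated, with margin at least $\sqrt d/9-2\ge\sqrt d/10$.

**Bounding the information.** Choose $K$ uniformly among these sets. Compare the observations with uniform labels and a uniform seed in $V$. Each label contributes relative entropy at most $\delta^2=0.01$, and the seed contributes $\log2$. So the mutual information between $K$ and the observations is at most $0.01n+\log2$. Consequently,
$$H(K\mid\tilde y,s)\ge0.04n-\log2.$$
If an estimator misclassifies an expected fraction $\varepsilon$ of the nodes, then Fano's inequality at each node and concavity give $H(K\mid\tilde y,s)\le nH(\varepsilon)$. Since $H(1/200)<0.032$, we conclude that $\varepsilon>1/200$ for large $n$. Some target in the family has at least this average error. ∎
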